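\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newcommand{\pf}[1]{\medskip\noindent\underline{Proof of #1}:\ }
\newcommand{\trans}{^{\rm T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\op}{_{\rm op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hbe}{\widehat\beta}
\newcommand{\tbe}{\widetilde\beta}
\newcommand{\sumi}{{\textstyle\sum_{i}}}
\newcommand{\skm}{{\textstyle\sum_{k,m}}}

\begin{document}

\begin{center}
{\LARGE\bf Data integration with multiple quantiles\\[1mm]
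and many dependent experiments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

We consider variable selection in linear quantile regression when $K$ dependent experiments,
each of size $n$, share $p$ predictors, $q$ of which are relevant. For fixed numbers of
experiments and quantile levels, Dai, M\"uller and Carroll showed that the oracle estimator is
a local minimizer of a group penalized check loss. We show that it is the global minimizer,
and we allow both numbers to grow at any rate. The squared signal needed per experiment is of
order $(1+\nu)/n$, where $\nu$ is $\log p$ divided by an effective number of independent
experiments. Pooling can therefore remove the factor $\log p$, and $\log p$ may exceed $n$.
The multiple quantile information criterion is consistent at the same signal level. A split
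sample selector recovers the oracle estimator at the level $(\nu+\nu^{1/2}+q^2/n)/n$, up to
logarithms in the last term, and lower bounds show that all three terms are necessary. The
last one is a limit to pooling caused by the nuisance coefficients of the individual
experiments.

\bigskip\noindent
\underline{\bf Some Key Words}: Data integration; Group selection; Incidental parameters;
Minimax threshold; Oracle property; Penalized quantile regression.

\medskip\noindent
\underline{\bf Short title}: Integrating many quantile regressions

\section{Introduction}\label{sec1}

Suppose that $K$ experiments record the same $p$ predictors, possibly with different values,
together with one response each. At levels $\tau_1<\dots<\tau_M$ the conditional quantiles of
the responses are linear,
\begin{equation}\label{model}
\pr(Y_{ki}\le X_{ki}\trans\theta^*_{km}\mid X_{ki})=\tau_m
\quad(k=1,\dots,K;\ m=1,\dots,M;\ i=1,\dots,n).
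\end{equation}
The experiments may be dependent and the errors heterogeneous. The task is to find the $q$
predictors that have a nonzero coefficient in some experiment at some level.

\citet{dmc}, building on the pseudolikelihood method of \citet{gao}, add up the $KM$ check
losses and apply the SCAD penalty of \citet{fanli} to the $L_1$-norm of the coefficients of
each predictor. Their main theorem says that the oracle estimator, which is fitted with the
relevant predictors only, is one of the local minimizers of this objective. It holds for fixed
$K$ and $M$, for $q=O(n^{c_1})$ with $c_1<1/2$, for $\log p=o(n)$, and for squared signals of
larger order than $(q^2+\log p)/n$. These rates are the ones that \citet{wwl} need for a single
experiment. The theorem thus leaves open how much is gained by integrating the data, and
whether minimizing the objective returns the oracle estimator or some other local solution.

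More is known for one experiment. \citet{fxz} reach the oracle estimator by local linear
approximation when the squared signal is of order $q(\log p)/n$. \citet{twz} lower this to
$(\log p)/n$ for a smoothed loss, a rate that cannot be improved when $K=1$. \citet{wanghe}
bound the errors of global and local optima. Several quantile levels are treated by
\citet{sw}, and whole ranges of levels by \citet{zph} and \citet{jhs}. The gain from additional
experiments has been quantified for mean regression; see \citet{owj}, and \citet{lptv}, who
obtain the rate $(1+K^{-1}\log p)/n$ for the group Lasso. In Gaussian sequence models still
weaker groups can be selected when $K$ exceeds $\log p$ \citep{klw,bmnt}. Those analyses rely
on a quadratic loss. For the check loss one has to control $KM$ nonlinear, biased fits, each
with $q$ nuisance coefficients, and the usual uniform quadratic expansion has a remainder of
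order $q^{3/2}n^{-1/2}$, which is too large when $q$ exceeds $n^{1/3}$.

In this article $K$ and $M$ are unrestricted. We measure dependence by an exponent
$\kappa\in[1,K]$, so that $K/\kappa$ plays the role of the number of independent experiments,
and put
\[
\nu=\kappa K^{-1}\log p .
\]
Let $\Delta^2$ be the squared signal of the weakest relevant predictor, averaged over
experiments and levels; the definition is in (\ref{signal}). We prove that the global
minimizer of the objective of \citet{dmc} is the oracle estimator once $n\Delta^2$ exceeds a
multiple of $1+\nu$, over their whole range of $q$. We then determine what can be achieved by
any method. The threshold for $n\Delta^2$ is of order
\begin{equation}\label{rate}
\nu+\nu^{1/2}+q^2/n ,
\end{equation}
where the last term is determined up to logarithmic factors, provided $q$ is at least a
multiple of $\log(nK)$. The first two terms are the analogues of the Gaussian ones. The third
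reflects an incidental parameter problem \citep{ns}, familiar from panel quantile regression
\citep{kgm}. We show that it affects every selection rule. To our knowledge neither the oracle
property with a growing number of experiments nor the threshold (\ref{rate}) has been
established for quantile regression.

Section \ref{sec2} treats the penalized estimator and Section \ref{sec3} the information
criterion. Section \ref{sec4} contains the split sample selector and the lower bounds.
Examples follow in Section \ref{sec5} and open questions in Section \ref{sec6}. The Appendix
contains the proofs.

\section{Penalized estimator}\label{sec2}

We write $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|\op$ for the $L_1$, Euclidean and operator
norms, and $x\wedge y=\min(x,y)$. A set used as a subscript selects a subvector. The quantities
$K$, $M$, $p$, $q$, $d$, $\kappa$ and $\lambda$, as well as the distribution of the data, may
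depend on $n$. The positive constants $c$ and $C$ may change from line to line. Unless stated
otherwise they depend only on the fixed constants $C_0\ge1$ and $a>2$ introduced below.

The $n$ arrays $\{(Y_{ki},X_{ki}):1\le k\le K\}$ are independent but need not be identically
distributed, so deterministic predictors are included. Let
$\varepsilon_{kmi}=Y_{ki}-X_{ki}\trans\theta^*_{km}$. For a parameter $\theta=(\theta_{km})$,
the group $\theta^{(j)}\in\mathbb{R}^{KM}$ collects the coefficients of predictor $j$. The
relevant set is $\cA=\{j:\theta^{*(j)}\ne0\}$ and $q=|\cA|$. With
$\rho_m(x)=x\{\tau_m-I(x<0)\}$, the loss and the objective of \citet{dmc} are
\[
\ell_n(\theta)=n^{-1}\skm\sumi\rho_m(Y_{ki}-X_{ki}\trans\theta_{km}),\qquad
\Gamma_\lambda(\theta)=\ell_n(\theta)+{\textstyle\sum_{j=1}^p}\Omega_\lambda(\|\theta^{(j)}\|_1).
\]
Of the SCAD penalty $\Omega_\lambda$ we use only that it is nondecreasing, equals $\lambda x$
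for $0\le x\le\lambda$, and equals $(a+1)\lambda^2/2$ for $x\ge a\lambda$. An oracle estimator
$\hth$ is any minimizer of $\ell_n$ subject to $\theta^{(j)}=0$ for $j\notin\cA$.

Let $\kappa\in[1,K]$ be a number such that, for every $i$ and all nonnegative measurable
functions $g_1,\dots,g_K$,
\begin{equation}\label{dep}
E\,{\textstyle\prod_{k=1}^K}g_k(Y_{ki},X_{ki})\le
{\textstyle\prod_{k=1}^K}\{E g_k(Y_{ki},X_{ki})^\kappa\}^{1/\kappa}.
\end{equation}
This does not restrict the model, since $\kappa=K$ always qualifies by H\"older's inequality.
Independent experiments have $\kappa=1$, and Section \ref{sec5} gives intermediate cases. The
signal strength is
\begin{equation}\label{signal}
\Delta^2=\min_{\emptyset\ne\cB\subset\cA}\Delta^2(\cB),\qquad
\Delta^2(\cB)=(KM|\cB|)^{-1}\skm(\|\theta^*_{km\cB}\|^2\wedge1).
\end{equation}
If the norms $\|\theta^*_{km}\|$ are bounded, $\Delta^2$ is of the same order as
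$\min_{j\in\cA}\|\theta^{*(j)}\|^2/(KM)$. The coefficients within a group may have different
signs, and many may vanish. In the following assumptions $d\ge1$ is an integer.

\begin{assumption}\label{A1}
$|X_{kij}|\le C_0$ for all $k$, $i$ and $j$.
\end{assumption}

\begin{assumption}\label{A2}
For every $k$, every $\cT\subset\cA^c$ with $|\cT|\le d$, and every unit vector $u$ supported
on $\cA\cup\cT$,
\[
n^{-1}\sumi E|X_{ki}\trans u|\ge C_0^{-1},\qquad
n^{-1}\sumi\log E\exp\{(X_{ki}\trans u)^2/C_0\}\le1 .
\]
If also $|\cT|\le n^{1/2}$, then $n^{-1}\sumi E|X_{ki}\trans u|^3\le C_0$.
\end{assumption}

\begin{assumption}\label{A3}
For all $k$, $m$ and $i$, the conditional density of $\varepsilon_{kmi}$ given $X_{ki}$ is at
most $C_0$. On $[-C_0^{-1},C_0^{-1}]$ it is at least $C_0^{-1}$ and has Lipschitz constant
$C_0$.
\end{assumption}

\begin{assumption}\label{A4}
$p\to\infty$, and $1\le q\le C_0n^{c_1}$ for a fixed $c_1<1/2$.
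\end{assumption}

\begin{assumption}\label{A5}
Either {\rm(i)} $d\log p+\log(KM)=o(n)$, or {\rm(ii)} with probability tending to one,
$\max_{k,m}n^{-1}\sumi\rho_m(\varepsilon_{kmi})\le C_0$.
\end{assumption}

Assumptions \ref{A1}, \ref{A3} and \ref{A4} correspond to those of \citet{dmc}, with constants
that are uniform in $k$ and $m$. Assumption \ref{A2} is stronger than their eigenvalue
condition. It involves $d$ irrelevant predictors at a time, and it adds moment bounds related
to the restricted nonlinearity condition of \citet{bc}. It holds with $d=p$ for well
conditioned sub-Gaussian designs. Version (i) of Assumption \ref{A5} needs no moments of the
errors, while version (ii) puts no limit on $p$.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A5} hold. There is a constant $C_1$, depending only on $C_0$ and
$a$, such that for $\lambda^2\ge C_1KM(1+\nu)/n$ the following statements hold with probability
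tending to one.
\begin{itemize}
\item[\rm(a)] If $KM\Delta^2(\{j\})\ge C_1\lambda^2$ for all $j\in\cA$, every oracle estimator
is a local minimizer of $\Gamma_\lambda$, and its nonzero groups are exactly those in $\cA$.
\item[\rm(b)] If $KM\Delta^2\ge C_1\lambda^2$ and $d\ge q$, the global minimizers of
$\Gamma_\lambda$ among the vectors with at most $d$ nonzero groups are exactly the oracle
estimators.
\item[\rm(c)] The restriction to $d$ nonzero groups in {\rm(b)} can be dropped if $d=p$, or if
Assumption \ref{A5}{\rm(ii)} holds and $d\ge C_1(q+KM/\lambda^2)$.
\end{itemize}
\end{theorem}

For fixed $K$ and $M$, take $\kappa=K$ and $d=1$. The tuning and signal conditions of
\citet[Theorem 1]{dmc} then imply those of part (a) and Assumption \ref{A5}(i), and their
requirement $qn^{-1/2}=o(\lambda)$ is not needed. In general, a suitable $\lambda$ exists as
soon as
\[
n\Delta^2\ge C_1^2(1+\nu).
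\]
Neither $q$ nor $M$ appears on the right. The requirement is smaller than the single
experiment rate by a factor of order $\min(K/\kappa,\log p)$. The next result shows that, for
this estimator, the term $1$ cannot be removed by any choice of $\lambda$.

\begin{theorem}\label{T2}
Let $q=M=\kappa=1$, $\tau_1=1/2$, $p\to\infty$, $K\to\infty$ and $\log K\le n$, and let $n/2$
be an odd integer. For any $\delta>0$ with $n\delta^2\to0$ there is a model with
$\Delta=\delta$, satisfying Assumptions \ref{A1}--\ref{A5} with $d=p$ and an absolute constant
$C_0$, in which the following holds with probability tending to one. Some $\theta$ whose only
nonzero group is irrelevant has $\Gamma_\lambda(\theta)<\Gamma_\lambda(\hth)$ for all
$\lambda>0$.
\end{theorem}

\section{Multiple quantile Bayesian information criterion}\label{sec3}

For $\cD\subset\{1,\dots,p\}$ let $W_\cD$ be the minimum of $n\ell_n(\theta)$ over the vectors
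whose nonzero groups lie in $\cD$. Extending the criterion of \citet{lnp}, \citet{dmc} define
\[
{\rm MQBIC}(\cD)=\log W_\cD+(2n)^{-1}|\cD|T_n\log n .
\]
They prove consistency for $T_n\to\infty$ when $K$, $M$ and $q$ are fixed and $p$ grows
polynomially. For one experiment and one level, $L_0$-penalized selection with a growing $q$
is studied by \citet{honda}. The bound behind Theorem \ref{T1} lets all these quantities grow.

\begin{theorem}\label{T3}
Let Assumptions \ref{A1}--\ref{A5} hold with $d\ge q$ and $d(1+\nu)=o(n)$. Suppose that
$(nKM)^{-1}\skm\sumi\rho_m(\varepsilon_{kmi})\in[C_0^{-1},C_0]$ with probability tending to
one. There is a constant $C_2$, depending only on $C_0$, such that if
\[
C_2(1+\nu)\le T_n\log n\le n\Delta^2/C_2 ,
\]
then, with probability tending to one, $\cA$ is the unique minimizer of ${\rm MQBIC}(\cD)$
over $|\cD|\le d$.
\end{theorem}

The condition on the average check loss is Assumption 9 of \citet{dmc}. When
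$K/\kappa\ge\log p$, the factor $T_n\log n$ can be a large constant. With that many
experiments, a penalty of the same order as Akaike's is selection consistent.

\section{Weak signals and the limits of pooling}\label{sec4}

The penalized estimator fails in Theorem \ref{T2} because an irrelevant predictor lowers each
loss by an amount of order $1/n$, and under heterogeneity this amount differs between
predictors. The effect can be removed by multiplying two independent estimates, a standard
device for quadratic functionals \citep[e.g.,][]{br}.

Split the observations into the halves $i\le n/2$ and $i>n/2$. Let $\cD$ and $\cT$ be disjoint
sets of predictors. In half $l=1,2$ of experiment $k$, fit the unpenalized $\tau_m$-quantile
regression on the predictors in $\cD\cup\cT$, taking the solution of smallest norm. Let
$x_{kml}$ be the projection onto the Euclidean unit ball of the subvector indexed by $\cT$.
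Put
\[
Q(\cD,\cT)=(KM)^{-1}\skm x_{km1}\trans x_{km2}.
\]
Given a threshold $\omega>0$, call $\cD$ {\em adequate} if $Q(\cD,\cT)\le\omega|\cT|$ for all
$\cT\subset\cD^c$ with $1\le|\cT|\le d$. Let $\widehat\cA$ be an adequate set of smallest
cardinality. Refitting on $\widehat\cA$ with all observations gives an oracle estimator
whenever $\widehat\cA=\cA$.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1}--\ref{A4} hold, with Assumption \ref{A2} satisfied in each half of the
sample, and let $q\le d\le C_0n^{c_1}$. There is a constant $C_3$, depending only on $C_0$,
such that $\pr(\widehat\cA=\cA)\to1$ if
\[
C_3\{\nu+\nu^{1/2}+(d\log n)^2/n\}\le n\omega\le n\Delta^2/C_3 .
\]
\end{theorem}

Assumption \ref{A5} is not used here, so there are no moment conditions on the errors and no
upper bounds on $K$, $M$ or $p$. To state the lower bounds, fix $n$, $K$, $p$, $q$, $\kappa$
and the levels. Let $\cP(\delta)$ be the class of distributions with independent and
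identically distributed observations that satisfy (\ref{model}), (\ref{dep}), Assumptions
\ref{A1}--\ref{A3} with $d=p$, $|\cA|=q$ and $\Delta\ge\delta$. The best success probability
that a selection rule $\widetilde\cA$ can guarantee is
\[
\pi_n(\delta)=\sup_{\widetilde\cA}\inf_{P\in\cP(\delta)}P(\widetilde\cA=\cA).
\]

\begin{theorem}\label{T5}
Let Assumption \ref{A4} hold with $2\le q\le p/2$. Suppose that all levels lie in
$[\tau_0,1-\tau_0]$ for a fixed $\tau_0>0$, and that $C_0$ is large enough in terms of
$\tau_0$. Let $0<\delta^2\le1/q$.
\begin{itemize}
\item[\rm(a)] If $n\delta^2=o(\nu+\nu^{1/2})$, then $\pi_n(\delta)\to0$.
\item[\rm(b)] There is a constant $C_4$ such that $\limsup_n\pi_n(\delta)\le1/2$ if
\[
q\ge C_4\log(nK)\quad\mbox{and}\quad n\delta^2\le\frac{q^2}{C_4n\log^2(nK)} .
\]
\end{itemize}
\end{theorem}

The bound $\delta^2\le1/q$ loses nothing, because $\Delta^2\le\Delta^2(\cA)\le1/q$ in every
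model. Theorem \ref{T4} with $d=q$ and Theorem \ref{T5} give the threshold (\ref{rate}). Part
(a) also shows that the penalized estimator and the MQBIC work at the minimax signal level
when $K/\kappa\le\log p$. Part (b) shows that no polynomial number of experiments, even
independent ones, guarantees the selection of signals much smaller than $q/(n\log n)$.

\section{Examples}\label{sec5}

\subsection{Multiple experiments}

Suppose the experiments can be divided into $r$ classes, each consisting of mutually
independent experiments. H\"older's inequality across the classes gives (\ref{dep}) with
$\kappa=r$, as in \citet{janson}. This covers independent laboratories that run at most $r$
arbitrarily dependent experiments each.

Now let the experiments be independent, with $K\ge\log p$. Let the errors be bounded and
satisfy Assumption \ref{A3}, and let the predictors consist of an intercept and independent
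random signs. Then Assumption \ref{A2} holds with $d=p$, by Khintchine's inequality, and
Assumption \ref{A5}(ii) holds as well. Theorem \ref{T1}(c) applies when
$n\Delta^2\ge2C_1^2$, however large $p$ is. For instance, $p=4^n$ is allowed. In that case a
given experiment contains, with high probability, irrelevant exact copies of all its relevant
columns, so it cannot identify $\cA$ by itself at any signal strength.

\subsection{Multiple responses}

Let $K$ responses share one deterministic design. Then (\ref{dep}) concerns the responses
only. Suppose that $Y_{ki}=g_{ki}(Z_{ki})$, where $(Z_{1i},\dots,Z_{Ki})$ is normal with
standard marginals and correlation matrix $\Sigma_i$. Theorem 1(i) of \citet{cdp} states that
$E\prod_kg_k(Z_{ki})\le\prod_k\{Eg_k(Z_{ki})^\kappa\}^{1/\kappa}$ for all nonnegative $g_k$ if
$\kappa I-\Sigma_i$ is positive semidefinite. Hence $\kappa=\max_i\|\Sigma_i\|\op$ qualifies.
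For correlations $r^{|k-k'|}$ with $0\le r<1$ we have $\kappa\le(1+r)/(1-r)$, and the rates
are the same as for independent experiments.

\section{Conclusion and discussion}\label{sec6}

Integration divides the cost $\log p$ of searching through the predictors by the effective
number $K/\kappa$ of experiments. The estimator and the criterion of \citet{dmc} realize this
gain in full until $K/\kappa$ reaches $\log p$. From there on, the split sample selector gains
at the slower rate $(K/\kappa)^{1/2}$, until the nuisance coefficients impose a limit near
$\Delta=q/n$.

Our results are statistical. We have not shown that the global minimizer or the split sample
selector can be computed in polynomial time. The tuning parameters depend on $C_0$ and on an
upper bound for $\kappa$, and a choice based only on the data would be useful. The logarithmic
gap in the last term of (\ref{rate}) also remains open.

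\appendix
\numberwithin{equation}{section}
\section{Appendix}

We assume throughout that $n$ is sufficiently large. How large never depends on $k$, $m$ or the
sets of predictors under consideration. When a particular minimizer of a convex function is
needed, we take the one of smallest norm. We often use that a subset of the unit ball of
$\mathbb{R}^s$ has an $\epsilon$-net with at most $(1+2/\epsilon)^s$ points.

\begin{lemma}\label{L1}
Let $\xi_{km}$ be a function of the data of experiment $k$. For $x>0$, with probability at
least $1-p^{-x}$,
\[
(KM)^{-1}\skm\xi_{km}\le(KM)^{-1}\skm\log E\exp(\xi_{km})+x\nu .
\]
\end{lemma}

\pf{Lemma \ref{L1}}
Inequality (\ref{dep}) extends to functions $g_k$ of all $n$ observations of experiment $k$.
To see this, apply it to the $n$th observation conditionally on the others. This replaces
$g_k$ by $(E_ng_k^\kappa)^{1/\kappa}$, where $E_n$ integrates out the $n$th observation, and
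the claim follows by induction. Take $g_k=\exp\{(\kappa M)^{-1}\sum_m\xi_{km}\}$ and use
H\"older's inequality in $m$ to obtain
\[
\log E\exp\{(\kappa M)^{-1}\skm\xi_{km}\}\le(\kappa M)^{-1}\skm\log E\exp(\xi_{km}).
\]
Markov's inequality gives the result.

\bigskip
The next two lemmas concern one pair $(k,m)$, and we drop these indices. Fix
$\cD\supset\cA$ with $|\cD\setminus\cA|\le d$. Let $z_i=X_{ki\cD}$, let $Z$ be the matrix with
rows $z_i\trans$, and let $F_i$ and $f_i$ be the conditional distribution function and density
of $\varepsilon_i$ given $X_{ki}$. Put $\psi(x)=\tau-I(x<0)$ and
\[
L(\beta)=\sumi\{\rho(\varepsilon_i-z_i\trans\beta)-\rho(\varepsilon_i)\}.
\]
For a unit vector $u$, Assumption \ref{A2} gives $\sumi E(z_i\trans u)^2\le C_0n$ by Jensen's
inequality, and $\pr\{\|Zu\|^2>C_0(n+x)\}\le e^{-x}$ by Markov's inequality. A $1/2$-net of the
sphere then yields
\begin{equation}\label{opnorm}
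\pr\{\|Z\|\op^2>C(n+|\cD|+t)\}\le e^{-t}\quad(t\ge0).
\end{equation}

\begin{lemma}\label{L2}
Let Assumptions \ref{A2} and \ref{A3} hold. There is a constant $c_2>0$ such that, for $t\ge0$
with $N=|\cD|+t\le c_2n$, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{crude}
cn(\|\beta\|^2\wedge1)-CN\le L(\beta)\le Cn\|\beta\|^2+CN\quad\mbox{for all }\beta ,
\end{equation}
and every minimizer $\hbe$ of $L$ satisfies $\|\hbe\|^2\le CN/n\le1/64$.
\end{lemma}

\pf{Lemma \ref{L2}}
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's method gives
$\pr\{\|Zu\|_1\le n/(2C_0)\}\le\exp\{-n/(8C_0^3)\}$ for each unit vector $u$. If
$\|Z\|\op^2\le Cn$, the map $u\mapsto\|Zu\|_1$ has Lipschitz constant $Cn$. A net of small
constant mesh and (\ref{opnorm}) show that, for small $c_2$ and with probability at least
$1-2e^{-cn}\ge1-2e^{-t}$,
\[
\|Z\|\op^2\le Cn,\qquad\|Z\beta\|_1\ge n\|\beta\|/(4C_0)\quad\mbox{for all }\beta .
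\]
Condition on predictors with these properties. By the identity of \citet{knight}, the
conditional mean of $L(\beta)$ is
$\bar L(\beta)=\sumi\int_0^{z_i\trans\beta}\{F_i(y)-\tau\}\,dy\le Cn\|\beta\|^2$. We have
$|F_i(y)-\tau|\ge C_0^{-2}(|y|\wedge1)$. Jensen's inequality for the convex function
$x\mapsto\int_0^x(y\wedge1)\,dy$ therefore gives $\bar L(\beta)\ge cn\|\beta\|^2$ for
$\|\beta\|\le1$.

By Hoeffding's inequality, $L-\bar L$ has sub-Gaussian increments for the metric
$Cn^{1/2}\|\beta-\beta'\|$. Dudley's inequality \citep[Theorem 8.1.6]{versh} bounds its
supremum in absolute value over $\|\beta\|\le r$ by $Cr\{n(|\cD|+x)\}^{1/2}$, with probability
at least $1-2e^{-x}$. Apply this with $r=2^l(N/n)^{1/2}$ and $x=t+l$ for $l=0,1,\dots$. For any
$\epsilon>0$ the bound is at most $C2^l(1+l)^{1/2}N\le\epsilon4^{l-1}N+C_\epsilon N$. Hence,
with probability at least $1-Ce^{-t}$,
\[
|L(\beta)-\bar L(\beta)|\le\epsilon n\|\beta\|^2+C_\epsilon N\quad\mbox{for all }\beta .
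\]
A small constant $\epsilon$ gives the upper bound in (\ref{crude}), and the lower bound for
$\|\beta\|\le1$. For small $c_2$ the lower bound is positive on the unit sphere, so it extends
to $\|\beta\|>1$ because $L$ is convex and $L(0)=0$. The last claim follows from
$L(\hbe)\le0$, after decreasing $c_2$ if necessary.

\bigskip
Lemma \ref{L2} costs $|\cD|\ge q$ per experiment. The next lemma removes this cost for a few
coordinates. Its proof uses convolution smoothing \citep{fgh,twz}, here only as an auxiliary
device and with a very small bandwidth, and the stability of strongly convex minimization
\citep{be}. It also uses the following consequence of Theorem 2 of \citet{bblm}. Let $W$ be a
bounded function of independent variables, let $W^{(i)}$ be its value when the $i$th variable
is replaced by an independent copy, and let $\mathcal{V}$ be the conditional expectation of
$\sumi(W-W^{(i)})^2$ given the original variables. Then, with an absolute constant $C$,
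\begin{equation}\label{ES}
(E|W-EW|^r)^{1/r}\le Cr^{1/2}(E\mathcal{V}^{r/2})^{1/r}\quad(r\ge2).
\end{equation}

\begin{lemma}\label{L3}
Let Assumptions \ref{A1}--\ref{A3} hold, let $\emptyset\ne\cS\subset\cD$, and let
$\max(|\cD|,2)\le s\le n^{1/2}/\log n$. Put $b=C_bs(\log n)/n$ for a large constant $C_b$, and
let $\ball$ be the closed ball around zero of radius $r_0=(2C_0^2s^{1/2})^{-1}$. There are a
random vector $\tbe\in\ball$, a random number $G_0$ and an event $\cG$ with
$\pr(\cG^c)\le Cn^{-s}$ that have the following properties.
\begin{itemize}
\item[\rm(i)] On $\cG$, every minimizer $\hbe$ of $L$ has $\|\hbe\|\le1/8$ and
$\|\hbe-\tbe\|\le Cb$.
\item[\rm(ii)] On $\cG$, for all $\beta\in\ball$ and all $g\in\ball$ supported on $\cS$,
\[
L(\beta)\ge G_0+cn\|\beta-\tbe\|^2-C,\qquad L(\tbe+g)\le G_0+Cn\|g\|^2+C|\cS| .
\]
\item[\rm(iii)] $\|E\tbe\|\le Cb$.
\item[\rm(iv)] $\pr(n^{1/2}|u\trans\tbe|>Cr^{1/2})\le e^{-r}$ for every unit vector $u$ and
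$2\le r\le s$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{L3}}
Note that $nb^2\le C$, $b/r_0^2\to0$, $\|z_i\|\le C_0s^{1/2}$, and
$|z_i\trans\beta|\le1/(2C_0)$ on $\ball$. Let
$\bar\rho(x)=(2b)^{-1}\int_{-b}^b\rho(x+y)\,dy$. Then $\bar\rho'$ takes values in
$[\tau-1,\tau]$ and equals $\psi$ outside $(-b,b)$. Moreover
$\bar\rho''(x)=(2b)^{-1}I(|x|\le b)$ almost everywhere, and
\begin{equation}\label{smooth}
0\le\bar\rho(x)-\rho(x)\le(b-|x|)_+,\qquad
\bar\rho(x-v)-\bar\rho(x)+v\bar\rho'(x)\le(|v|+b-|x|)_+ .
\end{equation}
The second bound holds because $|\bar\rho'(x)-\bar\rho'(x-y)|$ is at most one and vanishes for
$|y|\le|x|-b$. Define
$G(\beta)=\sumi\{\bar\rho(\varepsilon_i-z_i\trans\beta)-\rho(\varepsilon_i)\}$. Let $\tbe$
minimize $G$ over $\ball$, and set $G_0=G(\tbe)$.

{\em Step 1: the event $\cG$.} Fix $\beta\in\ball$ and a unit vector $u$. The Paley--Zygmund
inequality gives $\sumi\pr\{|z_i\trans u|\ge1/(2C_0)\}\ge cn$. By Assumption \ref{A3}, the
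number of $i$ with
\[
|\varepsilon_i-z_i\trans\beta|\le b/2\quad\mbox{and}\quad|z_i\trans u|\ge1/(2C_0)
\]
has mean at least $cnb$, where $c$ does not depend on $C_b$. It is thus at least $cnb/2$,
except with probability $e^{-cnb/8}$. Take $n^{-2}$-nets for $\beta$ and $u$, which have at
most $n^{6s}$ pairs, and choose $C_b$ large. With probability at least $1-n^{-s}$, every pair
$(\beta,u)$ then has at least $cnb/2$ indices with $|\varepsilon_i-z_i\trans\beta|\le b$ and
$|z_i\trans u|\ge1/(4C_0)$. In view of the formula for $\bar\rho''$,
\begin{equation}\label{sc}
G\mbox{ is strongly convex on $\ball$ with modulus }cn .
\end{equation}

Next fix $\beta,g\in\ball$, with $g$ supported on $\cS$. The independent variables
$\xi_i=(|z_i\trans g|+b-|\varepsilon_i-z_i\trans\beta|)_+$ lie in $[0,H]$, where
$H=C_0|\cS|^{1/2}\|g\|+b$, and $E\xi_i\le C_0E(|z_i\trans g|+b)^2$. From
$E\exp(\xi_i/H)\le\exp(2E\xi_i/H)$ we get $\sumi\xi_i\le2\sumi E\xi_i+Hx$, except with
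probability $e^{-x}$. Take $x=7s\log n\le Cnb$ and again use $n^{-2}$-nets. Passing from a net
point to a neighboring point changes the sum by at most $Cs^{1/2}/n\le Cnb^2$. So with
probability at least $1-n^{-s}$, for all such $\beta$ and $g$,
\begin{equation}\label{tent}
\sumi(|z_i\trans g|+b-|\varepsilon_i-z_i\trans\beta|)_+\le
Cn(\|g\|^2+b^2+b|\cS|^{1/2}\|g\|).
\end{equation}
Let $\cG$ be the event on which (\ref{sc}) and (\ref{tent}) hold, $\|Z\|\op^2\le Cn$, and the
conclusion of Lemma \ref{L2} holds with $t=s\log n$. Then $\pr(\cG^c)\le Cn^{-s}$.

{\em Step 2: claims (i) and (ii).} On $\cG$, (\ref{smooth}) and (\ref{tent}) with $g=0$ give
$0\le G-L\le Cnb^2$ on $\ball$. Together with (\ref{sc}) this yields
\[
L(\beta)\ge G_0+cn\|\beta-\tbe\|^2-Cnb^2\quad(\beta\in\ball),
\]
which implies the first inequality in (ii). A minimizer $\hbe$ has $\|\hbe\|^2\le Cb$ by Lemma
\ref{L2}, so it lies in $\ball$. Since $L(\hbe)\le L(\tbe)\le G_0$, (i) follows. In particular
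$\|\tbe\|^2\le Cb$, so $\tbe$ is an interior point of $\ball$ and $\nabla G(\tbe)=0$. The second
inequality in (ii) now follows from $L\le G$, the second bound in (\ref{smooth}), and
(\ref{tent}) with $\beta=\tbe$.

{\em Step 3: claim (iii).} We use an elementary perturbation bound. Suppose that
$\phi(\beta)\ge\phi(\beta_0)+cn\|\beta-\beta_0\|^2$ on $\ball$, with $\beta_0\in\ball$, and that
$e$ has Lipschitz constant $\Lambda$. Comparing $\phi+e$ at $\beta_0$ and at any of its
minimizers $\beta_1$ over $\ball$ gives
\begin{equation}\label{pert}
\|\beta_1-\beta_0\|\le\frac{\Lambda}{cn},\qquad
\Big|\min_{\ball}(\phi+e)-\min_{\ball}\phi-e(\beta_0)\Big|\le\frac{\Lambda^2}{cn}.
\end{equation}
Let $\tbe_{-i}$ minimize $G$ over $\ball$ with the $i$th term deleted. It is independent of
$(X_{ki},\varepsilon_i)$. On $\cG$, (\ref{pert}) gives $\|\tbe-\tbe_{-i}\|\le Cs^{1/2}/n$, and
so $|z_i\trans(\tbe-\tbe_{-i})|\le Cs/n\le b$. Consequently, on $\cG$,
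\[
|\bar\rho'(\varepsilon_i-z_i\trans\tbe)-\psi(\varepsilon_i-z_i\trans\tbe_{-i})|\le
I(|\varepsilon_i-z_i\trans\tbe_{-i}|\le2b).
\]
Fix a unit vector $u$ and put $w_i(\beta)=E\{(z_i\trans u)\psi(\varepsilon_i-z_i\trans\beta)\}$.
We combine the last display with $\nabla G(\tbe)=0$ on $\cG$, and use the independence and the
bound on the density. This gives
\[
|\sumi Ew_i(\tbe_{-i})|\le4C_0b\sumi E|z_i\trans u|+C_0ns^{1/2}\pr(\cG^c)\le Cnb .
\]
The function $w_i$ has Lipschitz constant $Cs^{1/2}E|z_i\trans u|$, and
$E\|\tbe-\tbe_{-i}\|\le Cs^{1/2}/n$. Replacing each $\tbe_{-i}$ by $\tbe$ therefore changes the
sum by at most $Cs\le Cnb$. Assumption \ref{A3} implies $|F_i(y)-\tau-f_i(0)y|\le Cy^2$ for all
$y$. With $J=n^{-1}\sumi E\{f_i(0)z_iz_i\trans\}$, H\"older's inequality and the third moment
bound give
\[
|\sumi w_i(\beta)+nu\trans J\beta|\le Cn\|\beta\|^2 .
\]
Since $E\|\tbe\|^2\le Cb$, we obtain $|u\trans JE\tbe|\le Cb$ for all unit vectors $u$. The
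eigenvalues of $J$ are at least $C_0^{-3}$, which proves (iii).

{\em Step 4: claim (iv).} We approximate $n^{1/2}u\trans\tbe$ by a difference of two minima,
which depends little on any one observation. Let $G^u(\beta)=G(\beta)-n^{1/2}u\trans\beta$,
let $\beta^u$ minimize $G^u$ over $\ball$, and put
\[
W=\min_{\ball}G-\min_{\ball}G^u .
\]
Evaluating each function at the minimizer of the other shows that
$n^{1/2}u\trans\tbe\le W\le n^{1/2}u\trans\beta^u$. Hence $|W|\le n^{1/2}$. On $\cG$,
(\ref{pert}) gives $\|\beta^u-\tbe\|\le Cn^{-1/2}$, so that $|W-n^{1/2}u\trans\tbe|\le C$.

Replacing $(z_i,\varepsilon_i)$ by an independent copy $(z_i',\varepsilon_i')$ adds the same
function $e_i$ to $G$ and to $G^u$. This function satisfies
$|e_i(\beta)-e_i(\beta')|\le|z_i\trans(\beta-\beta')|+|(z_i')\trans(\beta-\beta')|$. On $\cG$
both $G$ and $G^u$ are strongly convex, so the second part of (\ref{pert}), with
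$\Lambda=2C_0s^{1/2}$, applies to both. It gives
\[
|W^{(i)}-W|\le|z_i\trans(\beta^u-\tbe)|+|(z_i')\trans(\beta^u-\tbe)|+Cs/n .
\]
The event $\cG$ involves only the original sample. Thus
$\mathcal{V}\le Cn\|\beta^u-\tbe\|^2+Cs^2/n\le C$ on $\cG$, while $\mathcal{V}\le4n^2$ always.
For $2\le r\le s$ we have $n\{\pr(\cG^c)\}^{1/r}\le C$. So the $L_r$-norms of
$\mathcal{V}^{1/2}$ and of $W-n^{1/2}u\trans\tbe$ are at most $C$. By (\ref{ES}), (iii) and
$n^{1/2}b\le C$, the $L_r$-norm of $n^{1/2}u\trans\tbe$ is at most $Cr^{1/2}$. Markov's
inequality gives (iv).

\bigskip
We now return to all experiments. For $\beta\in\mathbb{R}^p$ let
$L_{km}(\beta)=\sumi\{\rho_m(\varepsilon_{kmi}-X_{ki}\trans\beta)-\rho_m(\varepsilon_{kmi})\}$.
For $\cB\subset\cA$ and $\gamma=(\gamma_{km})$ vanishing on $\cA\setminus\cB$, define
\[
V_{km\cB}(\gamma_{km})=\min_vL_{km}(\gamma_{km}+v)-\min_vL_{km}(v),\qquad
V_\cB(\gamma)=\skm V_{km\cB}(\gamma_{km}),
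\]
where the minima are over $v$ supported on $\cA\setminus\cB$. The function $V_\cB$ is convex
and $V_\cB(0)=0$. Since $\hth$ minimizes $\ell_n$ over the vectors supported on $\cA$, we have
for every $\theta$ and $\cB$ that
\begin{equation}\label{basic}
n\{\ell_n(\theta)-\ell_n(\hth)\}\ge V_\cB(\gamma),
\end{equation}
where $\gamma$ is $\theta-\theta^*$ with the groups in $\cA\setminus\cB$ set to zero.

\begin{lemma}\label{L4}
Let Assumptions \ref{A1}--\ref{A5} hold. There are constants $0<c_*\le1\le C_*$ and $C$ such
that the following holds with probability tending to one, where $R=CKM(1+\nu)$. For all
$\cB\subset\cA$, all $\cT\subset\cA^c$ with $|\cT|\le d$, and all $\gamma$ whose nonzero groups
lie in $\cS=\cB\cup\cT$,
\begin{equation}\label{sand}
c_*n\skm(\|\gamma_{km}\|^2\wedge1)-R|\cS|\le V_\cB(\gamma)\le C_*n\|\gamma\|^2+R|\cS| .
\end{equation}
\end{lemma}

\pf{Lemma \ref{L4}}
The case $\cS=\emptyset$ is trivial. Fix $k$, $m$ and $\cS\ne\emptyset$, write $V=V_{km\cB}$,
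and let $\cD=\cA\cup\cT$. With suprema over $g$ supported on $\cS$, put
\[
U^-=\sup_g\{c_*n(\|g\|^2\wedge1)-V(g)\},\qquad U^+=\sup_g\{V(g)-C_*n\|g\|^2\}.
\]
We first show that, for small $c_*$ and large $C_*$,
\begin{equation}\label{tail}
\pr\{\max(U^-,U^+)>C(|\cS|+t)\}\le Ce^{-t}\quad\mbox{if }t\ge0,\ |\cS|+t\le c_2n/2 .
\end{equation}
Inequality (\ref{crude}) implies $-CN\le\min_vL(v)\le0$, and therefore
\begin{equation}\label{crudeV}
cn(\|g\|^2\wedge1)-CN\le V(g)\le Cn\|g\|^2+CN .
\end{equation}
If $|\cS|+t\ge q$, then $N=|\cD|+t\le2(|\cS|+t)$, and (\ref{tail}) follows from Lemma
\ref{L2}.

Suppose that $|\cS|+t<q$. Apply Lemma \ref{L2} with $q$ in place of $t$, so that $N\le3q$, and
apply Lemma \ref{L3} with $s=2q$. Part (iv) of the latter, with $r=2|\cS|+t$ and a $1/2$-net of
the unit sphere of $\mathbb{R}^{\cS}$, gives
\begin{equation}\label{few}
n\|\tbe_\cS\|^2\le C(|\cS|+t)
\end{equation}
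except with probability $e^{-t}$. We work on the event, of probability at least $1-Ce^{-t}$,
on which (\ref{crude}), $\cG$ and (\ref{few}) all hold. Let $C'$ be a large constant. If
$n\|g\|^2>C'q$, the terms $CN$ in (\ref{crudeV}) are absorbed by the other terms, so such $g$
make no positive contribution to $U^-$ or $U^+$. If $n\|g\|^2\le C'q$, then $L(g)\le Cq$,
whereas $L\ge cnr_0^2-Cq$ outside $\ball$. Since $nr_0^2/q\to\infty$, the minimum of $L(g+v)$
is attained with $g+v\in\ball$. Also $\|g-\tbe_\cS\|\le r_0$. Lemma \ref{L3}(ii) now gives
\[
cn\|g-\tbe_\cS\|^2-C\le\min_vL(g+v)-G_0\le Cn\|g-\tbe_\cS\|^2+C|\cS| .
\]
Subtract the same bounds for $g=0$, and use
$\|g\|^2/2-\|\tbe_\cS\|^2\le\|g-\tbe_\cS\|^2\le2\|g\|^2+2\|\tbe_\cS\|^2$ and (\ref{few}). This
proves (\ref{tail}).

Let $U=\max[U^+,U^-\wedge\{(C_0+1)n\}]$. Since $\rho$ has Lipschitz constant one,
$V(g)\le\|Zg\|_1\le n\|g\|^2+\|Z\|\op^2$, so $U^+\le\|Z\|\op^2$. Using (\ref{opnorm}) when
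$|\cS|+t>c_2n/2$, and (\ref{tail}) otherwise, we obtain
$\pr\{U>C(|\cS|+t)\}\le Ce^{-t}$ for all $t\ge0$. Hence $\log E\exp(cU)\le C|\cS|$. Restore the
indices and apply Lemma \ref{L1} with $\xi_{km}=cU_{km}$ and $x=3|\cS|$. It gives
$\skm U_{km}\le R|\cS|$, except with probability $p^{-3|\cS|}$. There are at most $p^l$ sets
$\cS$ of size $l$, so this holds for all of them with probability tending to one.

It remains to show that, with probability tending to one, no $U^-$ exceeds $(C_0+1)n$. Under
Assumption \ref{A5}(ii) this follows from $V(g)\ge-\sumi\rho(\varepsilon_i)$. Under Assumption
\ref{A5}(i) we have $|\cS|\le q+d=o(n)$, and (\ref{tail}) gives $\pr(U^->n)\le Ce^{-cn}$. The
number of choices of $(k,m,\cB,\cT)$ is at most $KM2^q(p+1)^d=e^{o(n)}$, so a union bound
applies.

\pf{Theorem \ref{T1}}
We work on the event of Lemma \ref{L4}. Let $\eta=1/(4C_*)$, and take $C_1$ so large that
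$R\le n\lambda^2\min(\eta/4,c_*)$. Put $\Gamma_0=\ell_n(\hth)+q(a+1)\lambda^2/2$, so that
$\Gamma_\lambda(\hth)\le\Gamma_0$. For a given $\theta$ define
\[
\cB=\{j\in\cA:\|\theta^{(j)}\|_1<a\lambda\},\qquad
\cT=\{j\notin\cA:\|\theta^{(j)}\|_1>\eta\lambda\}.
\]
For $j\notin\cA\cup\cT$ let $\sigma_j=\|\theta^{(j)}\|_1/(\eta\lambda)\in[0,1]$, and let
$\sigma=\sum_j\sigma_j$. The properties of the penalty give
\begin{equation}\label{pen}
{\textstyle\sum_j}\Omega_\lambda(\|\theta^{(j)}\|_1)\ge
(q-|\cB|)(a+1)\lambda^2/2+\eta\lambda^2(|\cT|+\sigma).
\end{equation}
Let $\gamma$ be the part of $\theta-\theta^*$ on $\cB\cup\cT$, and $\zeta$ its part outside
$\cA\cup\cT$. By (\ref{basic}) and convexity,
\begin{equation}\label{reflect}
n\{\ell_n(\theta)-\ell_n(\hth)\}\ge V_\cB(\gamma+\zeta)\ge2V_\cB(\gamma/2)-V_\cB(-\zeta).
\end{equation}

Assume that $|\cT|\le d$ and $\sigma\le d$. We write $\zeta$ as an average of sparse vectors,
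as in Maurey's method \citep{pisier}. The vertices of the polytope
$\{x:0\le x_j\le1,\ \sum_jx_j\le d\}$ have entries zero or one. So there is a random set $\cT'$
with $|\cT'|\le d$ that contains each $j\notin\cA\cup\cT$ with probability $\sigma_j$. Let
$\zeta'$ have groups $\zeta^{(j)}/\sigma_j$ for $j\in\cT'$, and zero otherwise. Its mean is
$\zeta$, and $\|\zeta'\|^2\le\eta^2\lambda^2|\cT'|$. Jensen's inequality and the upper bound in
(\ref{sand}) give
\[
V_\cB(-\zeta)\le(C_*n\eta^2\lambda^2+R)\sigma+R|\cB|\le\eta n\lambda^2\sigma/2+R|\cB| .
\]
Next, $\|\theta^*_{km\cB}\|^2\wedge1\le2(\|\gamma_{km}\|^2\wedge1)+2\|\theta_{km\cB}\|^2$, and
$\skm\|\theta_{km\cB}\|^2\le a^2\lambda^2|\cB|$. The lower bound in (\ref{sand}) thus gives
\[
2V_\cB(\gamma/2)\ge(c_*n/2)(KM\Delta^2/2-a^2\lambda^2)|\cB|-2R(|\cB|+|\cT|).
\]
Insert the last two displays in (\ref{reflect}) and add $n$ times (\ref{pen}). If
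$\cB=\emptyset$, or if $KM\Delta^2\ge C_1\lambda^2$ with $C_1$ large, we obtain
\begin{equation}\label{gap}
\Gamma_\lambda(\theta)\ge\Gamma_0+\eta\lambda^2(|\cB|+|\cT|+\sigma)/2 .
\end{equation}

(a) Fix $j\in\cA$. Apply (\ref{basic}) and (\ref{sand}) to $\theta=\hth$ and the set $\{j\}$.
They give $\skm\{(\hth_{kmj}-\theta^*_{kmj})^2\wedge1\}\le R/(c_*n)\le\lambda^2$. Hence
\[
\|\hth^{(j)}\|_1^2\ge\|\hth^{(j)}\|^2\ge KM\Delta^2(\{j\})/2-\lambda^2>a^2\lambda^2 .
\]
Every $\theta$ close enough to $\hth$ therefore has $\cB=\cT=\emptyset$ and $\sigma\le1$, and
(\ref{gap}) gives $\Gamma_\lambda(\theta)\ge\Gamma_0=\Gamma_\lambda(\hth)$.

(b) The condition of (a) holds, so every oracle estimator has objective value $\Gamma_0$. A
vector $\theta$ with at most $d$ nonzero groups has $|\cT|\le d$ and $\sigma\le d$. If
$\Gamma_\lambda(\theta)\le\Gamma_0$, then (\ref{gap}) forces $\cB=\cT=\emptyset$ and
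$\sigma=0$. Thus $\theta$ is supported on $\cA$ and its penalty is $q(a+1)\lambda^2/2$. It
follows that $\ell_n(\theta)\le\ell_n(\hth)$, so $\theta$ is an oracle estimator.

(c) The argument for (b) covers all $\theta$ with $\max(|\cT|,\sigma)\le d$, and hence all
$\theta$ if $d=p$. In the second case, any other $\theta$ satisfies, by (\ref{pen}),
\[
\Gamma_\lambda(\theta)>\eta\lambda^2d\ge C_0KM+q(a+1)\lambda^2/2 .
\]
The right side is at least $\Gamma_0$ on the event in Assumption \ref{A5}(ii), because
$\ell_n(\hth)\le\ell_n(\theta^*)$.

\pf{Theorem \ref{T2}}
Let the $e_{ki}$ be independent standard normal variables. For odd $i$ let
$(X_{ki1},X_{ki2})=(1,0)$ and $Y_{ki}=\delta+e_{ki}$. For even $i$ let
$(X_{ki1},X_{ki2})=(0,2)$ and $Y_{ki}=3e_{ki}/2$. All other predictors are independent random
signs. Then $\cA=\{1\}$, $\Delta=\delta$, and the assumptions hold, with version (ii) of
Assumption \ref{A5}.

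Let $\mu_k$ be the median of the $e_{ki}$ with odd $i$, and let
$g_k=\sum_{i\ {\rm odd}}\{\rho(e_{ki})-\rho(e_{ki}-\mu_k)\}$. Define $\mu_k'$ and $g_k'$ in the
same way from the even $i$. These $2K$ pairs are independent and identically distributed.
Chernoff's bound gives $\pr(|\mu_k|>x)\le2\exp(-cnx^2)$, and convexity gives
$0\le g_k\le|\mu_k\sum_{i\ {\rm odd}}\psi(e_{ki})|$. So $n^{1/2}|\mu_k|$ and $g_k$ have bounded
second moments. Their means are bounded away from zero. For $n^{1/2}|\mu_k|$ this follows from
the asymptotic normality of the median. For $g_k$ it follows from the central limit theorem,
since Knight's identity at the point $n^{-1/2}$ gives
$g_k\ge n^{-1/2}\sum_{i\ {\rm odd}}\psi(e_{ki})-C+o_p(1)$.

The oracle estimator has $\hth_{k1}=\delta+\mu_k$. Let $\theta$ have $\theta_{k2}=3\mu_k'/4$
and no other nonzero entries. By Chebyshev's inequality,
$\|\theta^{(2)}\|_1/\|\hth^{(1)}\|_1\to3/4$ in probability. When this ratio is below one, the
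penalty of $\theta$ is at most that of $\hth$ for every $\lambda$. Moreover,
\[
n\{\ell_n(\theta)-\ell_n(\hth)\}={\textstyle\sum_k}(g_k-3g_k'/2)
+{\textstyle\sum_k\sum_{i\ {\rm odd}}}\{\rho(e_{ki}+\delta)-\rho(e_{ki})\}.
\]
The double sum has mean and variance $O(Kn\delta^2)=o(K)$. The right side therefore equals
$-KEg_1/2+o_p(K)$, which is negative with probability tending to one.

\pf{Theorem \ref{T3}}
We work on the event on which (\ref{sand}) holds and
$\ell_n(\theta^*)/(KM)\in[C_0^{-1},C_0]$. Taking $\cB=\cA$ and $\cT=\emptyset$ in (\ref{sand})
gives $n\ell_n(\theta^*)-Rq\le W_\cA\le n\ell_n(\theta^*)$. Since $Rq=o(nKM)$, we have
$(2C_0)^{-1}\le W_\cA/(nKM)\le C_0$.

For $|\cD|\le d$ put $\cB=\cA\setminus\cD$ and $\cT=\cD\setminus\cA$. Apply (\ref{basic}) and
(\ref{sand}) to the fit on $\cD$, which vanishes on $\cB$. For large $C_2$ this yields
\[
W_\cD-W_\cA\ge c_*nKM\Delta^2|\cB|-R(|\cB|+|\cT|)\ge c_*nKM\Delta^2|\cB|/2-R|\cT| .
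\]
Hence $W_\cD/W_\cA\ge1+x-y\ge(1+x)(1-y)$, where $x=c_*\Delta^2|\cB|/(2C_0)\le1$ and
$y=C(1+\nu)|\cT|/n\le1/2$. It follows that $\log(W_\cD/W_\cA)\ge x/2-2y$, and
\[
{\rm MQBIC}(\cD)-{\rm MQBIC}(\cA)\ge
\frac{|\cB|}{2n}(cn\Delta^2-T_n\log n)+\frac{|\cT|}{2n}\{T_n\log n-C(1+\nu)\}.
\]
For large $C_2$ this is positive unless $\cD=\cA$.

\begin{lemma}\label{L5}
Let the assumptions of Theorem \ref{T4} hold. Let $\cD$ and $\cT\ne\emptyset$ be disjoint, with
$\cA\subset\cD\cup\cT$ and $|(\cD\cup\cT)\setminus\cA|\le d$. Put
$\xi=nx_{km1}\trans x_{km2}$, $\vartheta=\theta^*_{km\cT}$ and $\epsilon_n=(d\log n)^2/n$. There
is a constant $c_3>0$ such that, for $0\le\alpha\le c_3$,
\begin{align}
\log Ee^{-\alpha\xi}&\le-c\alpha n(\|\vartheta\|^2\wedge1)+C\alpha^2|\cT|+C\alpha\epsilon_n,
\label{low}\\
\log Ee^{\alpha\xi}&\le C\alpha^2|\cT|+C\alpha\epsilon_n\qquad\mbox{if }\vartheta=0 .
\label{up}
\end{align}
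\end{lemma}

\pf{Lemma \ref{L5}}
We apply Lemmas \ref{L2} and \ref{L3} to each half of the sample, with the predictors in
$\cD\cup\cT$ and with $s=2d$. Thus $nb^2\le C\epsilon_n$. Let $\hbe_l$ be the error of the fit
in half $l$, so that $x_l=x_{kml}$ is the projection of $\vartheta+\hbe_{l\cT}$ onto the unit
ball.

First let $\|\vartheta\|\le1/2$. We always have $\|x_l-\vartheta\|\le\|\hbe_l\|\wedge2$, and
$x_l-\vartheta=\hbe_{l\cT}$ on $\cG$. Parts (i) and (iii) of Lemma \ref{L3} give
$\|Ex_l-\vartheta\|\le Cb$. For every unit vector $u$ and $t\ge2$,
\[
\pr\{n^{1/2}|u\trans(x_l-\vartheta)|>Ct^{1/2}\}\le Ce^{-t}.
\]
This follows from parts (i) and (iv) of Lemma \ref{L3} if $t\le s$, from Lemma \ref{L2} if
$s<t\le cn$, and from boundedness if $t>cn$. The centered vector $y_l=n^{1/2}(x_l-Ex_l)$ is
therefore sub-Gaussian, that is, $E\exp(v\trans y_l)\le\exp(C\|v\|^2)$ for all $v$. Averaging
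this over a normal $v$ with covariance matrix $2tI$ gives
$E\exp(t\|y_l\|^2)\le\exp(Ct|\cT|)$ for $0\le t\le c$. With $\mu_l=n^{1/2}Ex_l$,
\[
\xi=\mu_1\trans\mu_2+y_1\trans\mu_2+(\mu_1+y_1)\trans y_2 .
\]
The halves are independent. Integrate over $y_2$ first, and then over $y_1$ using the
Cauchy--Schwarz inequality. For small $c_3$ this gives
\[
\log Ee^{\pm\alpha\xi}\le\pm\alpha\mu_1\trans\mu_2+C\alpha^2(\|\mu_1\|^2+\|\mu_2\|^2+|\cT|).
\]
We have $\mu_1\trans\mu_2\ge n\|\vartheta\|^2/2-C\epsilon_n$ and
$\|\mu_l\|^2\le2n\|\vartheta\|^2+C\epsilon_n$. These imply (\ref{low}) and (\ref{up}) for small
$c_3$.

Now let $\|\vartheta\|>1/2$. By Lemma \ref{L2}, both errors have norm at most $1/8$, except
with probability $Ce^{-cn}$. In that case each $x_l$ has norm at least $3/8$ and forms an angle
of at most $\arcsin(1/4)$ with $\vartheta$. Hence $x_1\trans x_2\ge(3/8)^2(7/8)>1/10$. As
$\xi\ge-n$ always, we get for small $c_3$
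\[
Ee^{-\alpha\xi}\le e^{-\alpha n/10}\{1+Ce^{-cn}(e^{2\alpha n}-1)\}\le
e^{-\alpha n/10}(1+\alpha n/20),
\]
where we used $e^x-1\le xe^x$. This proves (\ref{low}).

\pf{Theorem \ref{T4}}
Let $\alpha=\min(c_3,\nu^{1/2})$ and $r_n=\nu+\nu^{1/2}+\epsilon_n$, so that
$\alpha+\nu/\alpha\le Cr_n$. For $\cT\subset\cA^c$ with $1\le|\cT|\le d$, (\ref{up}) and Lemma
\ref{L1} with $x=4|\cT|$ give
\[
nQ(\cA,\cT)\le C\alpha|\cT|+C\epsilon_n+4|\cT|\nu/\alpha\le Cr_n|\cT|,
\]
except with probability $p^{-4|\cT|}$. For large $C_3$, a union bound shows that $\cA$ is
adequate with probability tending to one.

Let $\cD\ne\cA$ with $|\cD|\le q$, and put $\cB=\cA\setminus\cD$. Then $1\le|\cB|\le d$ and
$|\cD\setminus\cA|\le|\cB|$. By (\ref{low}) and Lemma \ref{L1}, except with probability
$p^{-4|\cB|}$,
\[
nQ(\cD,\cB)\ge(cn\Delta^2-Cr_n)|\cB|>n\omega|\cB| ,
\]
where the last step holds for large $C_3$. At most $p^{2l}$ such sets $\cD$ have $|\cB|=l$. So
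with probability tending to one none of them is adequate, and $\widehat\cA=\cA$.

\pf{Theorem \ref{T5}}
In both parts $X_{ki1}=1$ and the other predictors are independent random signs, so Assumptions
\ref{A1} and \ref{A2} hold. Let $\varphi$ and $\Phi$ be the standard normal density and
distribution function. Put $t_m=\Phi^{-1}(\tau_m)$ and $t_0=2+\max_m|t_m|$.

(a) This is the usual argument for Gaussian group selection; compare \citet{klw} and
\citet{bmnt}. Divide the experiments into at most $3K/\kappa$ blocks of size at most $\kappa$.
Experiments in the same block have identical data and different blocks are independent, so
(\ref{dep}) holds by H\"older's inequality. For $q\le j\le p$ let
\[
Y_{ki}=t_0+{\textstyle\sum_{l=2}^{q-1}}X_{kil}+\delta s_kX_{kij}+e_{ki},
\]
with standard normal errors and signs $s_k$ that are constant within blocks. These
distributions belong to $\cP(\delta)$, with $\cA=\{1,\dots,q-1,j\}$. Let $P_j$ be their mixture
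over independent uniform signs, and let $P_0$ be the distribution for $\delta=0$. In one block
the likelihood ratio has second moment $\cosh(n\delta^2)$ under $P_0$. The Kullback--Leibler
divergence of $P_j$ from $P_0$ is therefore at most
\[
3(K/\kappa)\log\cosh(n\delta^2)\le3\nu^{-1}\min(n\delta^2,n^2\delta^4)\log p=o(\log p).
\]
By Fano's inequality, the average success probability of any rule over the $p-q+1\ge p/2$
values of $j$ is at most $\{o(\log p)+\log2\}/\log(p/2)$, which tends to zero.

(b) We shift the quantiles by a rapid oscillation in the error density, which is then hidden by
the uncertainty about the nuisance coefficients. The experiments are independent, so
(\ref{dep}) holds for every $\kappa\ge1$. Let $\Lambda=C'\log(nK)$ for a large constant $C'$,
and take $C_4\ge C'$, so that $q\ge\Lambda$. Put $h_0^2=q/(n\Lambda)$. The function
$x\mapsto\int_1^2\cos^2(xy)\,dy$ is bounded away from zero. We can thus choose
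$h\in[h_0/2,h_0]$ with $M^{-1}\sum_m\cos^2(t_m/h)\ge c$. Let
\[
Y_{ki}=t_0+{\textstyle\sum_{l=2}^{q-1}}\beta_{kl}X_{kil}+e_{ki}.
\]
For $j\in\{q,q+1\}$, let $e_{ki}$ have the conditional density
$\varphi(e)\{1+hX_{kij}\sin(e/h)\}$ given the predictors. This density lies between
$\varphi/2$ and $2\varphi$ and has a uniformly bounded derivative, so Assumption \ref{A3} holds.
Two integrations by parts show that its distribution function is
$\Phi(x)-X_{kij}h^2\varphi(x)\cos(x/h)+O(h^3)$, uniformly in $x$. Its $\tau_m$-quantile is
therefore
\[
t_m+X_{kij}h^2\cos(t_m/h)+O(h^3),
\]
uniformly in $m$. Every function of a sign is affine, so (\ref{model}) holds exactly, with
$\theta^*_{kmj}=h^2\cos(t_m/h)+O(h^3)$ and intercepts at least one. If all $\beta_{kl}\ge1$,
then $\cA=\{1,\dots,q-1,j\}$ and $\Delta^2\ge\min(1/q,ch^4)\ge\delta^2$ for large $C_4$.

Give the $\beta_{kl}$ independent $N(2,1/n)$ priors, and call the resulting mixture $P_j$.
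Since $\log K\le q=o(n)$, all $\beta_{kl}$ exceed one with prior probability tending to one.
Let $P_0$ be the corresponding mixture with standard normal errors. It suffices to show that
the total variation distance between $P_j$ and $P_0$ tends to zero. Indeed, the success
probabilities of any rule under $P_q$ and $P_{q+1}$ then add up to at most $1+o(1)$.

Consider one experiment and drop the index $k$. Let $Z$ be the $n\times(q-2)$ matrix of the
predictors $2,\dots,q-1$. Condition on the predictors and assume that $\|Z\|\op^2\le Cn$; by
(\ref{opnorm}) this fails with probability at most $e^{-n}$. Put
$\Sigma=(I+ZZ\trans/n)^{-1}$. Under $P_0$, the error vector $e$ given $Y$ is normal with
covariance matrix $I-\Sigma$, and its conditional mean $\bar e$ has distribution
$N(0,\Sigma)$. In the semidefinite order, $\Sigma\ge cI$ and $I-\Sigma\ge cZZ\trans/n$. The
likelihood ratio of $Y$ is
\[
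\mathcal{L}=E_0\Big[\prod_i\{1+hX_{ij}\sin(e_i/h)\}\Bigm|Y\Big]
=\sum_{v\in\{-1,0,1\}^n}a_v\exp\Big\{-\frac{v\trans(I-\Sigma)v}{2h^2}\Big\}
\exp({\rm i}v\trans\bar e/h),
\]
where ${\rm i}^2=-1$, $a_0=1$ and $|a_v|=(h/2)^{\|v\|_1}$. The Gram matrix of the variables
$\exp({\rm i}v\trans\bar e/h)$ has entries $\exp\{-(v-v')\trans\Sigma(v-v')/(2h^2)\}$. Its row
sums are at most $(1+2e^{-c/h^2})^n\le2$, because $h^2\le n^{-1/2}$. Its operator norm is thus
at most two, and
\begin{equation}\label{chi}
E_0(\mathcal{L}-1)^2\le2\sum_{v\ne0}(h^2/4)^{\|v\|_1}\exp\{-c\|Z\trans v\|^2/(nh^2)\}.
\end{equation}

We average the right side over $Z$. If $\|v\|_1=r$, the $q-2$ entries of $Z\trans v$ are
independent sums of $r$ signs. By the Paley--Zygmund inequality, each has square at least
$r/2$ with probability at least $1/12$. Since $nh^2\le q/\Lambda$,
\[
E\exp\{-c\|Z\trans v\|^2/(nh^2)\}\le\exp\{-c\min(\Lambda r,q)\}\le e^{-c\Lambda r}+e^{-cq}.
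\]
There are $2^r\binom nr$ such vectors $v$. The mean of the right side of (\ref{chi}) is
therefore at most
\[
2\{\exp(qe^{-c\Lambda})-1\}+2\exp(q/\Lambda-cq)\le(nK)^{-4}
\]
for large $C'$, where we used $q\ge\Lambda$. The total variation distance in one experiment is
hence at most $(nK)^{-2}+e^{-n}$. For all $K$ experiments it is at most $K$ times this
quantity, which tends to zero. This proves (b).

\end{document}
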